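# What Adaptivity Costs in Risk Minimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data set is often used to train a sequence of models, each with a loss chosen after inspecting the earlier ones. Bassily et al. (2016) showed that $\widetilde{\mathcal O}(\sqrt{dk}/\alpha^2)$ samples solve $k$ such convex problems in dimension $d$ to excess risk $\alpha$, and left the optimal number open. We show that it is $1/\alpha^2+\min\{\sqrt{dk}/\alpha,\,k/\alpha^2\}$ up to logarithmic factors. With $n$ samples, about $n/d$ adaptive problems thus cost no more than one, whereas for $d\ge n$ no mechanism improves on splitting the sample. We also determine the rates $D/\alpha^2+D\sqrt k/\alpha$ for classes of size $e^D$ and $V/\alpha^2+Vk/\alpha$ for classes of VC dimension $V$. For every bounded loss family, we prove a transfer theorem that turns a private learner for one problem into a mechanism for $k$ problems. It needs the privacy parameter $\min\{\alpha,k^{-1/2}\}$, where the classical theorem needs $\alpha k^{-1/2}$. Our mechanism lets the analyst overfit the sample and uses the overfitting queries to reweight it.

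## 1 Introduction

Few data sets train only one model. An analyst fits a model, inspects it, changes the features or the loss, and fits again. Each new problem depends on the data through the earlier solutions, and the usual generalisation bounds no longer apply. Fresh data for every problem restore these bounds, but multiply the sample size by the number of problems.

Adaptive data analysis studies how much of this factor can be avoided (Dwork et al., 2015a; Hardt and Ullman, 2014). Its main tool is a *transfer theorem*: an interaction that is differentially private with parameter $\alpha$, and $\alpha$-accurate on the sample, is $\mathcal O(\alpha)$-accurate on the population. Bassily et al. (2016) extended the theorem to minimisation queries. They obtained $\widetilde{\mathcal O}(\sqrt{dk}/\alpha^2)$ samples for convex losses, and noted that a significant improvement would need a weaker notion of stability or a different approach.

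Later work on optimality has concentrated on scalar queries, which ask for the mean of a bounded function. These need $\Omega(\sqrt k/\alpha)$ samples (Steinke and Ullman, 2015), and $\Omega(\sqrt k/\alpha^2)$ if the answers must also be accurate on the sample (Nissim et al., 2018). Lyu and Talwar (2025) and Gribelyuk et al. (2026) address the gap between the two, and we claim no priority for scalar queries. Even an optimal scalar mechanism does not settle minimisation. Gradient descent asks $d/\alpha^2$ scalar queries per problem, which gives $\sqrt{dk}/\alpha^2$ again, and evaluating a finite class asks $e^D$. This leaves the following question.

> *How many samples are needed to solve $k$ risk minimisation problems, when each is chosen after seeing the solutions of the previous ones?*

Table 1 lists the answer, and the three paragraphs below explain it. All proofs are in the appendix.

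**Table 1.** Samples for $k$ adaptive problems at excess risk $\alpha$. Upper bounds hide factors polylogarithmic in $k/\alpha$, and lower bounds hide only constants. The previous bounds of rows 1–3 follow from Bassily et al. (2016), and that of row 4 is sample splitting. Row 1 gives the privacy parameter required of a learner for one problem.

| # | Losses | Previous | This paper | Result | Status |
|---|---|---|---|---|---|
| 1 | any bounded family | $\varepsilon\approx\alpha/\sqrt k$ | $\varepsilon\approx\min\{\alpha,1/\sqrt k\}$ | Thm. 1 | upper bound |
| 2 | convex, dimension $d$ | $\sqrt{dk}/\alpha^2$ | $1/\alpha^2+\min\{\sqrt{dk}/\alpha,\ k/\alpha^2\}$ | Thm. 2 | tight |
| 3 | finite, size $e^D$ | $D\sqrt k/\alpha^2$ | $D/\alpha^2+D\sqrt k/\alpha$ | Thm. 3 | tight |
| 4 | VC dimension $V$ | $Vk/\alpha^2$ | $V/\alpha^2+Vk/\alpha$ | Thm. 4 | tight |

*A constant privacy budget suffices.* We let the whole interaction leak a constant amount of information about each record. The analyst can then find losses on which the sample is badly biased. Each such loss, however, tells the mechanism how its sample is biased. The mechanism keeps a logarithmic number of samples and, whenever two neighbouring samples disagree on a query, reweights both towards each other. A potential argument shows that the last sample is rarely contradicted, so that it can certify all answers (Proposition 1).

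*The dimension decides whether reuse helps.* For convex losses and $n$ samples, the optimal excess risk is $1/\sqrt n+\sqrt{k\min\{d,n\}}/n$ up to logarithmic factors, as long as this is below a small constant. The upper bound runs noisy gradient descent on the reweighted sample. The lower bound identifies the sampled records from the solutions and removes them from later problems.

*Cardinality and VC dimension are not interchangeable.* For one problem, a class of size $e^D$ and a class of VC dimension $D$ have the same worst-case sample complexity. For many adaptive problems, the first grows as $\sqrt k$ and the second as $k$.

## 2 Risk Minimisation Under Adaptive Queries

A *loss family* $\mathcal L$ is a set of functions $\Theta\to[-1,1]$ that contains the zero function. Let $P$ be a distribution on a finite domain $\mathcal X$, and write $Pq$ for the mean of $q$ under $P$. A *query* is a map $\ell:\mathcal X\to\mathcal L$, and $\ell_\theta(x)$ is the loss of $\theta$ on the record $x$.

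A *mechanism* holds $n$ independent draws from $P$. In each of $k$ rounds, an *analyst* submits a query $\ell$ and the mechanism returns some $\theta\in\Theta$. The analyst knows $P$ and all earlier answers, but does not see the sample.

**Definition 1 (Accuracy).** A mechanism is *$(\alpha,\beta)$-accurate* if, for every $\mathcal X$, $P$ and analyst, with probability at least $1-\beta$ all $k$ answers satisfy $P\ell_\theta\le\inf_{\theta'}P\ell_{\theta'}+\alpha$.

We take $\alpha,\beta\le\frac12$, and $\widetilde{\mathcal O}$ hides factors polylogarithmic in $k/(\alpha\beta)$. No bound depends on $|\mathcal X|$. Our lower bounds hold for $\beta=\frac1{100}$ and all $\alpha$ below an absolute constant $\alpha_0$.

*Learners for one problem.* A *learner* $\mathcal A$ maps $m$ losses from $\mathcal L$ to a random element of $\Theta$. It is $(\alpha,\beta)$-accurate if, on $m$ independent draws from any finitely supported distribution on $\mathcal L$, its excess risk is at most $\alpha$ with probability at least $1-\beta$. Let $\mathsf H^2(Q,Q'):=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

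**Definition 2 (Stability).** A learner is *$\rho$-stable* if $\mathsf H(\mathcal A(z),\mathcal A(z'))\le\rho$ whenever $z,z'\in\mathcal L^m$ differ in one entry.

An $(\varepsilon,\delta)$-differentially private learner with $\varepsilon\le1$ is $\rho$-stable with $\rho^2=\varepsilon^2+2\delta$ (Appendix B.1). Stability thus tolerates $\delta$ as large as $\varepsilon^2$.

## 3 How Much Stability Adaptivity Requires

### 3.1 A Cascade of Reweighted Samples

Fix a tolerance $\tau\in(0,1]$. Let $L$ be the smallest positive integer with $2^L\ge6400L^3/\tau^2$, and set
$$\gamma:=\frac{\tau}{4L},\qquad \eta:=\frac\gamma6,\qquad \lambda:=L+1,\qquad \epsilon:=\frac{2^{-L/2}}{10\lambda}.$$
Then $L=\mathcal O(\ln(2/\tau))$, $2^L=\mathcal O(L^3/\tau^2)$ and $2^L\gamma^2\ge400L$.

The *cascade* has $L$ *levels*. Level $j$ holds an independent sample $S_j$ from $P$, whose size is Poisson with integer mean $N$. If some size exceeds $2N$, the cascade halts at once, so it needs at most $2NL$ records. Level $j$ also holds a function $f_j:\mathcal X\to\mathbb R$, initially zero, which defines its weights and its estimates,
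$$w_j(x):=\min\{2,\max\{0,1+f_j(x)\}\},\qquad \mu_jq:=\frac1N\sum_{x\in S_j}w_j(x)q(x).$$

*Tests and corrections.* Let $\mathcal Q$ be a set of functions $\mathcal X\to[-1,1]$, and let $j<L$. The *test* of $\mathcal Q$ at *link* $j$ computes
$$\Delta:=\inf_{q\in\mathcal Q}\mu_jq-\inf_{q\in\mathcal Q}\mu_{j+1}q$$
and *fires* with probability $1/(1+e^{-N\epsilon(\Delta-3\gamma)/2})$. If it fires, level $j+1$ supplies a *witness* $q\in\mathcal Q$, and the cascade makes the *correction*
$$f_j\leftarrow f_j-2\eta q,\qquad f_{j+1}\leftarrow f_{j+1}+\eta q.\tag{1}$$
The witness is *good* if it minimises $\mu_{j+1}$ over $\mathcal Q$ up to $\gamma$. For a singleton, the witness is its only element. Let $M_j$ count the corrections at link $j$. The cascade halts as soon as $\sum_j2^jM_j\ge2^{L-1}$.

*Audits.* An *audit* of a finite list of sets tests each set at each link, and stops after the first correction. It *passes* if no test fires.

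*Releases.* A *release* from level $j$ is a random output whose law depends only on the transcript so far and on $S_j$. Let $Q$ be its law for $S_j=S$, and let $Q^+$ be its law when a record $x$ is added to $S$. The release has *cost* at most $\kappa$ if, for all $x$ and all $S$ with $|S|<2N$,
$$Q\ll Q^+\qquad\text{and}\qquad\int(dQ/dQ^+)^\lambda\,dQ^+\le e^\kappa.$$

A *user* is a procedure that sees the samples only through the outcomes of tests, the witnesses, and releases from level 1.

**Proposition 1 (Passed audits are sound).** *Let $\zeta\le2^{-L}/15$ and $N\ge\lambda2^L\ln(R/\zeta)$. Suppose that, on every sequence of outcomes, the user runs at most $R$ tests and its releases from level 1 have total cost at most $\frac12$. Suppose also that each witness is a release of cost at most $2^{-L}$, and that all witnesses are good with probability at least $1-\zeta$.*

- *(a) The cascade halts with probability at most $\frac14$.*
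- *(b) With probability at least $1-2\zeta$, every set $\mathcal Q$ of every passed audit satisfies, at the time of that audit,*
$$\inf_{q\in\mathcal Q}\mu_1q\le\inf_{q\in\mathcal Q}Pq+\tau .$$

When two levels disagree, the mechanism does not know which of them is wrong. Eq. (1) moves both, in proportions that make the unknown value $Pq$ cancel from a weighted sum of their potentials. Each correction at link $j$ raises this sum by order $2^j\gamma^2$, whereas the information leaked to the analyst limits its expectation to $\mathcal O(L)$. A correction at the last link is therefore unlikely. Until one occurs, the last level has only been silent, and it is as accurate as a fresh sample.

### 3.2 A Transfer Theorem

To answer a query $\ell$, the mechanism runs the learner on records resampled from level 1 and obtains $\theta$. It then audits the sets $\{\ell_{\theta'}:\theta'\in\Theta\}$ and $\{-\ell_\theta\}$, with the learner supplying the witnesses for the first. It returns $\theta$ if the audit passes, and tries again otherwise.

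**Theorem 1 (From one problem to $k$ adaptive problems).** *For all $k,\alpha,\beta$ there are $\alpha'=\Omega(\alpha/\ln(1/\alpha))$ and $\beta'\ge(\alpha\beta/k)^{\mathcal O(1)}$ with the following property. If a loss family has a $\rho$-stable, $(\alpha',\beta')$-accurate learner with $m$ samples, then it has an $(\alpha,\beta)$-accurate mechanism for $k$ queries with*
$$n=\widetilde{\mathcal O}\big(m+m\rho^2(k+\alpha^{-2})+\alpha^{-2}\big).$$

At $\rho=\min\{\alpha,k^{-1/2}\}$, the bound is $\widetilde{\mathcal O}(m+\alpha^{-2})$. The sample size of a private learner typically has a term proportional to $1/\varepsilon$. Theorem 1 reduces this term by the factor $\min\{\sqrt k,1/\alpha\}$ relative to the classical transfer theorem. It assumes neither convexity nor uniform convergence.

## 4 Convex Losses

Let $\Theta$ be the Euclidean unit ball of $\mathbb R^d$, and let $\mathcal L$ contain all convex, 1-Lipschitz functions $\Theta\to[-1,1]$.

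**Theorem 2 (The price of adaptive convex problems).** *For all $d,k\ge1$, let*
$$n^\star:=\frac1{\alpha^2}+\min\Big\{\frac{\sqrt{dk}}\alpha,\ \frac k{\alpha^2}\Big\}.$$

- *(a) Some $(\alpha,\beta)$-accurate mechanism uses $\widetilde{\mathcal O}(n^\star)$ samples.*
- *(b) For $\alpha\le\alpha_0$, every $(\alpha,\frac1{100})$-accurate mechanism needs $\Omega(n^\star)$ samples, even for linear losses.*

Theorem 1 alone does not give part (a) for $k<\alpha^{-2}$, because each correction would solve a whole optimisation problem. We therefore audit the individual gradients of one run of noisy gradient descent. A correction then needs only a scalar witness, which costs nothing to release.

The two terms of the minimum arise from different attacks. In low dimension, each solution is weakly correlated with all records, and the analyst needs many rounds to identify any of them. In high dimension, each solution can expose of order $1/\alpha^2$ records at once. Sample splitting spends exactly this number per problem.

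## 5 Finite and VC Classes

**Theorem 3 (Finite classes).** *Let $2\le|\Theta|<\infty$ and $D:=\ln|\Theta|$, and let $\mathcal L$ contain all functions $\Theta\to[-1,1]$.*

- *(a) Some $(\alpha,\beta)$-accurate mechanism uses $\widetilde{\mathcal O}(D/\alpha^2+D\sqrt k/\alpha)$ samples.*
- *(b) For $\alpha\le\alpha_0$, every $(\alpha,\frac1{100})$-accurate mechanism needs $\Omega(D/\alpha^2+D\sqrt k/\alpha)$ samples.*

For a class $\Theta$ of binary classifiers, the loss family consists of zero and the functions $\theta\mapsto\mathbf 1\{\theta(u)\ne y\}$. A query then chooses the features $u$ and the label $y$ of each record, or discards the record.

**Theorem 4 (VC classes).** *Let $V\ge1$.*

- *(a) Every class of VC dimension $V$ has an $(\alpha,\beta)$-accurate mechanism with $\widetilde{\mathcal O}(V/\alpha^2+Vk/\alpha)$ samples.*
- *(b) For every $k$ and $\alpha\le\alpha_0$, there is a finite class of VC dimension $V$ on which every $(\alpha,\frac1{100})$-accurate mechanism needs $\Omega(V/\alpha^2+Vk/\alpha)$ samples.*

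The class of part (b) is a product of $V$ threshold classes on a very large ordered set. Its attack makes every accurate answer identify at least $7V/8$ new records. The size of the class depends on $k$, as Theorem 3 requires.

## 6 Conclusion

We determined, up to logarithmic factors, the number of samples needed for adaptive risk minimisation over convex, finite and VC classes. In each case it is the cost of one problem plus an additive price of adaptivity. The mechanisms avoid the extra factor $1/\alpha$ of the classical analysis by correcting overfitting after it occurs.

Three questions remain open. The first is whether $k+\alpha^{-2}$ in Theorem 1 can be replaced by $k$. The second is whether Theorem 1 has a converse with the same parameters for every loss family. The third is which of the logarithmic factors are necessary.

## 7 AI Disclosure

This paper was written by an AI system. Its proofs have not been refereed.

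## Appendix A. Further Related Work

*Mechanisms.* Checking one sample against another, and paying only for disagreements, is the idea of the reusable holdout (Dwork et al., 2015b). That mechanism stops once a budget of disagreements is spent. Private multiplicative weights bounds the number of its corrections by a potential (Hardt and Rothblum, 2010), and Ullman (2015) extends it to convex minimisation. It reweights the domain and pays for $\ln|\mathcal X|$, whereas we reweight the sample.

Charging only the tests that fire follows the sparse vector technique and Cohen and Lyu (2023). Our cost is a one-directional form of Rényi privacy (Mironov, 2017). Feldman and Steinke (2018) and Blanc (2023) analyse adaptivity through related leave-one-out divergences. Noisy gradient descent is due to the private optimisation literature (Bassily et al., 2014), and the use of Kashin's representation for gradients is due to Feldman et al. (2017). The covering step of Theorem 4(a) is that of Alon et al. (2019a).

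*Attacks.* Masking queries by one-time pads and removing identified records are techniques of Hardt and Ullman (2014) and Steinke and Ullman (2015). The correlation identity in Lemma 3 is that of Steinke and Ullman (2017). Attias et al. (2024) show that accurate convex learners memorise of order $1/\alpha^2$ records in high dimension.

The closest lower bounds are those of Livni (2024), for adaptive gradient estimation, and of Lyu and Talwar (2025), for rounds of $1/\alpha^2$ scalar queries. Both concern mechanisms that must report estimates, whereas ours need only return an approximate minimiser. Theorem 4(b) adapts the interior-point fingerprinting codes of Bun et al. (2015), with a Ramsey argument in the manner of Alon et al. (2019b).

*Scope.* Bassily et al. (2016) also consider objectives of low sensitivity that are not averages over records. Our results concern averages.

## Appendix B. Proofs for Section 3

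### B.1 Stability and Costs

*Privacy implies stability.* Let $p,q$ be the densities of the outputs of an $(\varepsilon,\delta)$-private learner on neighbouring inputs. For $p\ge q$, the derivative of $(\sqrt p-\sqrt q)^2$ in $p$ lies in $[0,1]$. Hence $(\sqrt p-\sqrt q)^2\le(e^{\varepsilon/2}-1)^2q+(p-e^\varepsilon q)_+$. Adding the symmetric bound for $p<q$ and integrating gives $\mathsf H^2\le\varepsilon^2+2\delta$.

*A moment bound.* Let $r$ be a likelihood ratio, so that $\mathbb Er=1$. If $r\le e^{1/\lambda}$, Taylor's theorem gives
$$\mathbb Er^\lambda\le1+2\lambda^2\,\mathbb E(r-1)^2.\tag{2}$$

A *call* of a learner at level $j$, for a query $\ell$, runs the learner on $m$ independent draws. Each draw selects $x\in S_j$ with probability $w_j(x)/(8N)$ and returns the loss $\ell(x)$. With the remaining probability, which is at least $\frac12$, the draw is *blank* and returns the zero loss. The risk of $\theta$ under one draw is $\mu_j\ell_\theta/8$.

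**Lemma 1 (Costs).**

- *(i) Let $r$ be the likelihood ratio $dQ/dQ^+$ of the outcome of a test, when a record is added to one of its two levels. Then $\mathbb E_{Q^+}[r^\lambda\exp(-2^{-L}\mathbf 1\{\text{fire}\})]\le1$.*
- *(ii) For $g:\mathcal X\to\mathbb R^d$ with $\|g(x)\|_2\le1$, the release $\mu_jg+\mathcal N(0,I/d)$ has cost at most $2\lambda^2d/N^2$.*
- *(iii) If $N\ge\lambda m$, a call of a $\rho$-stable learner has cost at most $4\lambda^2\rho^2m/N$.*

**Proof.** *Part (i).* The added record changes $\Delta$ by at most $2/N$, and hence the log-odds of firing by at most $\epsilon$. Thus $r\in[e^{-\epsilon},e^\epsilon]$. Let $p$ be the firing probability under $Q^+$. The two firing probabilities differ by at most $2\epsilon\min\{p,1-p\}$, which gives $\mathbb E(r-1)^2\le8\epsilon^2p$. Write $c:=2^{-L}=100\lambda^2\epsilon^2$. By Eq. (2), $r^\lambda\ge e^{-1}$ and $1-e^{-c}\ge c/2$, the expectation is at most
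$$1+16\lambda^2\epsilon^2p-\frac{pc}{2e}\le1 .$$

*Part (ii).* For Gaussians with covariance $I/d$ whose means differ by $v$, the cost is $\lambda(\lambda-1)d\|v\|_2^2/2$. Here $\|v\|_2\le2/N$.

*Part (iii).* We obtain the draws for $S+x$ from those for $S$ as follows. Flag each position independently with probability $p:=w_j(x)/(8N\,\mathbb P(\text{blank}))\le1/(2N)$, and replace every flagged blank by $\ell(x)$. Let $B$ be the number of flags, and let $a:=\mathbb P(B\ge1)\le mp\le1/(2\lambda)$.

The flags are independent of the draws. Hence $Q^+=(1-a)Q+aQ'$, where $Q'$ is the law of the output given $B\ge1$, and $r\le1/(1-a)\le e^{1/\lambda}$. Since $Q^+\ge a(Q+Q')$,
$$\mathbb E(r-1)^2\le a\int\frac{(dQ'-dQ)^2}{dQ'+dQ}\le2a\,\mathsf H^2(Q',Q)\le2\rho^2\,\mathbb EB^2\le\frac{2\rho^2m}N .$$
The third step uses the joint convexity of $\mathsf H^2$ and the triangle inequality for $\mathsf H$. The last uses $\mathbb EB^2\le2mp$. Eq. (2) completes the proof. ∎

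### B.2 Proof of Proposition 1

**Proof.** *Counts.* The halting rule gives $M_j\le2^{L-1-j}$ on every run. There are thus fewer than $2^{L-1}$ corrections in total, and
$$|f_j|\le2\eta M_j+\eta M_{j-1}\le2^{L-j},$$
where $M_0=M_L=0$. A correction at link $L-1$ halts the cascade immediately.

*Rare events.* The Poisson tail bound gives $\mathbb P(|S_j|\ge2N)\le e^{-N/3}\le\zeta^2$. Some sample is therefore oversized with probability at most $L\zeta^2\le\zeta$.

Call a test *erroneous* if it fires with $\Delta<2\gamma$ or stays silent with $\Delta>4\gamma$. Since $2/(\epsilon\gamma)\le\lambda2^L$, each test is erroneous with conditional probability at most $e^{-N\epsilon\gamma/2}\le\zeta/R$. Hence some test is erroneous with probability at most $\zeta$.

*A potential.* Let
$$\varphi(u):=\max_{w\in[0,2]}\big\{wu-\tfrac12(w-1)^2\big\}.$$
Then $\varphi(0)=0$, $|\varphi(u)|\le2|u|$, the derivative $\varphi'$ is 1-Lipschitz, and $w_j=\varphi'(f_j)$. Define
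$$G_j:=Pf_j-\frac1N\sum_{x\in S_j}\varphi(f_j(x)),\qquad G:=\sum_{j=1}^L2^jG_j .$$
Initially $G=0$, and always $|G|\le5L2^L$. Since $|S_j|\le2N$ while the cascade runs, adding $cq$ to $f_j$ raises $G_j$ by at least $c(Pq-\mu_jq)-c^2$. The correction of Eq. (1) therefore raises $G$ by at least
$$2^j\big[-2\eta(Pq-\mu_jq)-4\eta^2\big]+2^{j+1}\big[\eta(Pq-\mu_{j+1}q)-\eta^2\big]=2^j\big[2\eta(\mu_jq-\mu_{j+1}q)-6\eta^2\big].$$
If the test is not erroneous and the witness is good, then $\mu_jq-\mu_{j+1}q\ge\Delta-\gamma\ge\gamma$. In this case,
$$G\text{ increases by at least }2^j\gamma^2/6.\tag{3}$$

*The leakage of one level.* Fix $j$ and all samples other than $S_j$. Fix also $x$ and $S$ with $|S|<2N$. Let $\mathbb Q$ and $\mathbb Q^+$ be the laws of the whole transcript for $S_j=S$ and $S_j=S+x$, and let $r:=d\mathbb Q/d\mathbb Q^+$.

Charge each release from level $j$ its cost, and charge $2^{-L}$ for each firing at links $j-1$ and $j$. All other steps have the same conditional law under both measures. By the definition of cost and Lemma 1(i), the $\lambda$-th power of the running likelihood ratio, multiplied by $\exp(-\text{charges so far})$, is a supermartingale under $\mathbb Q^+$.

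The firings are charged at most $2^{-L}(M_{j-1}+M_j)\le\frac32\,2^{-j}$. The releases are charged at most $2^{-j}$, by assumption for $j=1$ and because $M_{j-1}\le2^{L-j}$ for $j\ge2$. Since $e^u-1\le2u$ on $[0,\frac54]$,
$$\mathbb E_{\mathbb Q^+}r^\lambda-1\le5\cdot2^{-j}.\tag{4}$$

*The potential is small in expectation.* Let $r\ge0$ and $|u|\le2^{L-1}=2^{\lambda-2}$. Taking $w=\min\{r,2\}$ in the definition of $\varphi$ gives
$$ru-\varphi(u)\le\tfrac12(r-1)^2+2^{\lambda-2}(r-2)_+\le(r-1)^2(1+r^{\lambda-2})\le r^\lambda-1-\lambda(r-1).$$
The last step uses the identity $r^\lambda-1-\lambda(r-1)=(r-1)^2\sum_{i=0}^{\lambda-2}(\lambda-1-i)r^i$. The final $f_j$ is a function of the transcript. Taking $u=f_j(x)$ and using Eq. (4),
$$\mathbb E_{\mathbb Q}f_j(x)-\mathbb E_{\mathbb Q^+}\varphi(f_j(x))\le5\cdot2^{-j}.\tag{5}$$

For $|S|\ge2N$, the run with $S+x$ halts with $f_j=0$, and the left-hand side of Eq. (5) is at most $2^{L-j}$. A Poisson sample satisfies Mecke's identity $\mathbb E\sum_{x\in S}h(x,S)=N\,\mathbb E\,h(X,S+X)$, with $X\sim P$ independent of $S$. Hence $\mathbb EG_j$ is the average of that left-hand side over $x\sim P$ and over the samples. At the end of the run, therefore,
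$$\mathbb EG\le5L+L2^L\zeta^2\le6L.\tag{6}$$

*Part (a).* Let $\mathcal B$ be the event that a sample is oversized, a test is erroneous, or a witness is not good. Then $\mathbb P(\mathcal B)\le3\zeta\le2^{-L}/5$. Outside $\mathcal B$, Eq. (3) gives $G\ge0$, and it gives $G\ge2^L\gamma^2/12$ if the cascade halts. With Eq. (6) and $|G|\le5L2^L$,
$$\frac{2^L\gamma^2}{12}\,\mathbb P(\text{halt},\ \mathcal B^c)\le6L+5L2^L\,\mathbb P(\mathcal B)\le7L .$$
Since $2^L\gamma^2\ge400L$, the cascade halts with probability at most $0.21+2^{-L}/5\le\frac14$.

*Part (b).* Consider a second run with the same randomness, in which $S_L$ is ignored and link $L-1$ never fires. This run is independent of $S_L$, and it coincides with the real run until the real run halts.

For each of the at most $R$ sets that the second run tests, choose $q^\star\in\mathcal Q$ with $Pq^\star\le\inf_{\mathcal Q}Pq+\gamma$. For a fixed $q$ with values in $[-1,1]$ and $t\in[0,1]$,
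$$\mathbb E\exp\Big(t\sum_{x\in S_L}q(x)\Big)=\exp\big(N\,P(e^{tq}-1)\big)\le\exp\big(N(t\,Pq+t^2)\big).$$
At $t=\gamma/2$, this shows that $N^{-1}\sum_{x\in S_L}q^\star(x)>Pq^\star+\gamma$ has probability at most $e^{-N\gamma^2/4}\le\zeta/R$.

Before the real run halts, $w_L\equiv1$. With probability at least $1-\zeta$, every set of every passed audit therefore has $\inf_{\mathcal Q}\mu_Lq\le\inf_{\mathcal Q}Pq+2\gamma$. If no test is erroneous, summing over the $L-1$ silent links gives $\inf_{\mathcal Q}\mu_1q\le\inf_{\mathcal Q}\mu_Lq+4\gamma(L-1)$. The claim follows from $4\gamma L=\tau$. ∎

### B.3 Proof of Theorem 1

**Proof.** *Restarts.* Let $J:=1+\lceil\log_2(1/\beta)\rceil$ and $\zeta:=\beta2^{-L}/(15J)$. When a cascade halts, the mechanism continues with a new cascade on fresh records, and it uses at most $J$ cascades. Given the past, Proposition 1 applies to each of them. All $J$ therefore halt with probability at most $4^{-J}\le\beta/4$, and $n=2JLN$ records suffice.

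*Parameters.* Let
$$\tau:=\frac\alpha3,\qquad\alpha':=\frac\gamma8,\qquad\beta':=\frac{\zeta}{k+2^L},\qquad R:=2L(k+2^L),$$
and let $N$ be the smallest integer with
$$N\ge\max\big\{\lambda m,\ \ 8\lambda^2\rho^2m(k+2^L),\ \ \lambda2^L\ln(R/\zeta)\big\}.$$
The user consists of the analyst and the procedure of Section 3.2. Every attempt ends with an answer or a correction. One cascade thus sees at most $k+2^{L-1}$ attempts, at most $R$ tests, and at most $k+2^L$ calls.

By Lemma 1(iii), each call costs at most $1/(2(k+2^L))$, which meets both cost conditions of Proposition 1. A call at level $j$ minimises $\mu_j\ell_\theta$ up to $8\alpha'=\gamma$, except with probability $\beta'$. With probability at least $1-\zeta$, all calls do so, and in particular all witnesses are good.

*Accuracy.* Suppose that the calls succeed and that the event of Proposition 1(b) holds. The weights do not change between a call at level 1 and the end of a passed audit. The two audited sets then give, for the returned $\theta$,
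$$P\ell_\theta\le\mu_1\ell_\theta+\tau\le\inf_{\theta'}\mu_1\ell_{\theta'}+\gamma+\tau\le\inf_{\theta'}P\ell_{\theta'}+\gamma+2\tau\le\inf_{\theta'}P\ell_{\theta'}+\alpha .$$
The total failure probability is at most $\beta/4+3J\zeta\le\beta$. Since $2^L=\widetilde{\mathcal O}(\alpha^{-2})$, the sample size is as stated. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 2(a)

We use Kashin's representation in the following form (Lyubarskii and Vershynin, 2010). There is an absolute constant $K_0\ge1$ and, for each $d$, a $d\times2d$ matrix $U$ of operator norm at most 1, such that every $v$ in the unit ball equals $Ua(v)$ for some $a(v)$ with $\|a(v)\|_\infty\le K_0/\sqrt{2d}$.

**Proof.** Stochastic gradient descent on fresh records for each query uses $\widetilde{\mathcal O}(k/\alpha^2)$ samples. This proves the claim for $d>k/\alpha^2$. We may therefore assume $d\le k/\alpha^2$, so that $\widetilde{\mathcal O}$ absorbs $\ln d$.

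*The mechanism.* Let $\tau:=\alpha/(4K_0)$ and $T:=\lceil C\ln(8k/\beta)/\alpha^2\rceil$ for a large absolute constant $C$. Use restarts with the $J$ and $\zeta$ of Appendix B.3. For a query $\ell$, start at $\theta_1=0$ and do the following for $t=1,\dots,T$.

1. Let $g_t(x)$ be a subgradient of $\theta\mapsto\ell_\theta(x)$ at $\theta_t$ of norm at most 1. For $i\le2d$, let $q_i(x):=\sqrt{2d}\,a_i(g_t(x))/K_0\in[-1,1]$.
2. Audit the $4d$ singletons $\{q_i\}$ and $\{-q_i\}$, and repeat until the audit passes.
3. Release $\hat g_t:=\mu_1g_t+\nu_t$ with $\nu_t\sim\mathcal N(0,I/d)$. Let $\theta_{t+1}$ be the projection of $\theta_t-\hat g_t/\sqrt T$ onto $\Theta$.

The answer is $\bar\theta:=T^{-1}\sum_t\theta_t$.

*Sample size.* One cascade runs at most $R:=4dL(kT+2^L)$ tests. All witnesses are good and have cost zero. By Lemma 1(ii), the releases have total cost at most $\frac12$ if $N\ge2\lambda\sqrt{dkT}$. Proposition 1 thus applies with $N=\widetilde{\mathcal O}(\sqrt{dk}/\alpha+1/\alpha^2)$.

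*Accuracy.* On the event of Proposition 1(b), each passed audit gives $|\mu_1q_i-Pq_i|\le\tau$ for all $i$. Hence $\|\mu_1g_t-Pg_t\|_2\le K_0\tau$.

Let $\theta^\star$ minimise $P\ell_\theta$. The regret bound of projected gradient descent (Zinkevich, 2003) and $\|\mu_1g_t\|_2\le4$ give
$$\sum_t\langle\hat g_t,\theta_t-\theta^\star\rangle\le\frac{\sqrt T}2+\frac1{2\sqrt T}\sum_t\big(32+2\|\nu_t\|_2^2\big).$$
By the $\chi^2$ tail bound, $\sum_t\|\nu_t\|_2^2\le2T$ except with probability $e^{-T/8}\le\beta/(8k)$. The terms $\langle\nu_t,\theta^\star-\theta_t\rangle$ are conditionally centred Gaussians of variance at most 4. Their sum is therefore at most $\sqrt{8T\ln(8k/\beta)}$, except with probability $\beta/(8k)$. By convexity,
$$P\ell_{\bar\theta}-P\ell_{\theta^\star}\le\frac1T\sum_t\langle Pg_t,\theta_t-\theta^\star\rangle\le\frac{19+\sqrt{8\ln(8k/\beta)}}{\sqrt T}+2K_0\tau\le\alpha .$$
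Over all queries and cascades, the failure probability is at most $\beta/4+\beta/4+2J\zeta\le\beta$. ∎

### C.2 Masking

All our attacks have the following form. There is a finite set of *individuals* with a probability distribution on it, and a finite abelian group $\mathcal Z$ of *symbols*. In round $t$, the analyst first chooses maps $\Lambda_{t,i}:\mathcal Z\to\mathcal L$ from the history. It then draws fresh symbols $z_{t,i}$ and gives individual $i$ the loss $\Lambda_{t,i}(z_{t,i})$. An individual is *inactive* if its map is identically zero. Let $I$ be the set of individuals in the mechanism's sample.

**Lemma 2 (Masking; cf. Hardt and Ullman, 2014).** *The analyst can be implemented so that, given the sample and the earlier rounds, the answer $\theta_t$ is a function of the symbols $z_{t,i}$ of the active $i\in I$ and of randomness independent of the analyst's fresh draws in round $t$.*

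**Proof.** Draw independent uniform pads $u_i\in\mathcal Z^k$. Let $\mathcal X$ consist of all pairs $(i,u)$, and let $P$ give $(i,u_i)$ the probability of individual $i$. The query of round $t$ maps $(i,u)$ to $\Lambda_{t,i}(z_{t,i}+u_{i,t}-u_t)$. On the support of $P$, this is the intended loss.

For an inactive $i$, the query does not depend on $z_{t,i}$. For $i\notin I$, it depends on $z_{t,i}$ only through $z_{t,i}+u_{i,t}$. The pads $u_{i,t}$ of these individuals have not been used before. The masked symbols are therefore uniform, and independent of the sample, the earlier rounds and the fresh draws. ∎

An accurate mechanism is accurate for every choice of the pads, and hence also for random pads.

### C.3 Tracing Linear Losses

We treat two cases together. In the *ball* case, $\Theta$ is the unit ball and $s:=\sqrt d$. In the *vertex* case, $\Theta=\{\pm e_1,\dots,\pm e_d\}$ and $s:=1$. The losses are zero and $\theta\mapsto-\langle\theta,z\rangle/s$ for $z\in\{-1,1\}^d$.

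Let $\|v\|_*:=\sup_{\theta\in\Theta}\langle\theta,v\rangle$. For $b\ge2$, let $p\in[-1,1]^d$ have independent coordinates with density proportional to $(1-p_j^2)^{b-1}$, and let $\omega:=\mathbb E\|p\|_*$.

A nonnegative variable $Y$ with a log-concave density satisfies $\mathbb EY^2\le2(\mathbb EY)^2$ (Barlow et al., 1963). This applies to $|p_j|$, and also to $\|p\|_\infty$, whose density is a product of log-concave functions. Moreover, $\mathbb Ep_j^2=1/(2b+1)$ and $\mathbb E\|p\|_2\ge\sqrt d\,\mathbb E|p_1|$. In both cases, therefore,
$$\mathbb E\|p\|_*^2\le2\omega^2,\qquad\omega\ge s/\sqrt{5b}.\tag{7}$$

**Lemma 3 (Tracing).** *Let $\omega\ge16\alpha s$, and let a mechanism with $n$ samples be $(\alpha,\frac1{100})$-accurate for $k$ queries. With an absolute constant $C$, the following hold.*

- *(i) In the ball case, $8b\alpha\sqrt d\le\sqrt{nd}$ and $8kb\alpha\sqrt d\le20n\sqrt k+\sqrt{Cnk(n+d)}$.*
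- *(ii) In the vertex case, $8b\alpha\le\sqrt{2n\ln(2d)}$ and $8kb\alpha\le22n\sqrt k$.*

**Proof.** *The analyst.* There are $M\ge4n$ equally likely individuals, all initially active. In round $t$, the analyst draws a fresh copy $p_t$ of $p$. It then draws independent symbols $z_{t,i}\in\{-1,1\}^d$ with independent coordinates and mean $p_t$. Each active individual receives the loss $-\langle\theta,z_{t,i}\rangle/s$. After the answer $\theta_t$, the *score* of $i$ is
$$\sigma_{t,i}:=\mathbf 1\{i\text{ active}\}\,\langle\theta_t,z_{t,i}-p_t\rangle .$$
An individual becomes inactive for good once its cumulative score reaches $20\sqrt k$.

*Most individuals stay active.* For $i\notin I$, Lemma 2 and $\|\theta_t\|_2\le1$ make the scores martingale differences with conditional variance at most 1. By Kolmogorov's inequality, $i$ becomes inactive with probability at most $\frac1{400}$. By Markov's inequality and $|I|\le M/4$, at least half of the individuals stay active with probability at least $0.99$.

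*Answers correlate with $p_t$.* By Hoeffding's inequality, we can choose $M$ so large that, with probability at least $0.99$,
$$\Big\|\frac1M\sum_{i\text{ active}}(z_{t,i}-p_t)\Big\|_*\le\frac{\alpha s}2\qquad\text{for all }t .$$
These two events and the accuracy of the mechanism hold together with probability at least $0.97$. They imply $\langle\theta_t,p_t\rangle\ge\|p_t\|_*-4\alpha s$. Otherwise, $\langle\theta_t,p_t\rangle\ge-\|p_t\|_*$. By Cauchy–Schwarz and Eq. (7),
$$\mathbb E\langle\theta_t,p_t\rangle\ge\omega-4\alpha s-2\sqrt{0.06}\,\omega\ge\omega/4\ge4\alpha s .$$

*Answers correlate with the sample.* Condition on the sample and the earlier rounds, and let $h(p):=\mathbb E[\theta_{t,j}\mid p_t=p]$. By Lemma 2, $h$ is an expectation over the symbols of the active $i\in I$ alone. Differentiating their likelihood gives
$$(1-p_j^2)\,\partial_jh(p)=\mathbb E\Big[\theta_{t,j}\sum_{i\in I\text{ active}}(z_{t,i,j}-p_j)\,\Big|\,p_t=p\Big].$$
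Integration by parts against the density of $p_j$ gives $\mathbb E[(1-p_j^2)\partial_jh(p)]=2b\,\mathbb E[p_jh(p)]$. Summing over $j$,
$$\mathbb E\sum_{i\in I}\sigma_{t,i}=2b\,\mathbb E\langle\theta_t,p_t\rangle\ge8b\alpha s.\tag{8}$$

*One round.* The left-hand side of Eq. (8) at $t=1$ is at most $\mathbb E\|\sum_{i\in I}(z_{1,i}-p_1)\|_*$. This is at most $\sqrt{nd}$ in the ball case, by the second moment. It is at most $\sqrt{2n\ln(2d)}$ in the vertex case, by the sub-Gaussian maximal inequality. This proves the first inequality of each part.

*All rounds.* The cumulative score of $i$ never exceeds $20\sqrt k+\max_t|\sigma_{t,i}|$. Summing Eq. (8) over $t$,
$$8kb\alpha s\le20n\sqrt k+\mathbb E\sum_{i\in I}\max_t|\sigma_{t,i}| .$$
In the vertex case, $|\sigma_{t,i}|\le2$, which proves (ii).

In the ball case, let $Z_t$ be the matrix with rows $z_{t,i}-p_t$ for $i\in I$. Given $p_t$, its entries are independent, centred and bounded by 2. Such a matrix satisfies $\mathbb E\|Z_t\|_{\mathrm{op}}^2\le C(n+d)$ (Vershynin, 2018, Thm. 4.4.5). Since $\sum_{i\in I}\sigma_{t,i}^2\le\|Z_t\|_{\mathrm{op}}^2$, Cauchy–Schwarz gives
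$$\mathbb E\sum_{i\in I}\max_t|\sigma_{t,i}|\le\Big(n\,\mathbb E\sum_t\sum_{i\in I}\sigma_{t,i}^2\Big)^{1/2}\le\sqrt{Cnk(n+d)} .\qquad∎$$

### C.4 Proof of Theorem 2(b)

**Proof.** Let $b:=1/(1280\alpha^2)$, which is at least 2 for $\alpha\le1/51$. By Eq. (7), $\omega\ge16\alpha\sqrt d$. The first inequality of Lemma 3(i) gives $n\ge1/(160\alpha)^2$. The second gives
$$\frac{k\sqrt d}{160\alpha}\le(20+\sqrt C)\,n\sqrt k+\sqrt{Cnkd}.$$
One of the two terms on the right is at least half of the left-hand side. Hence $n=\Omega(\sqrt{dk}/\alpha)$ or $n=\Omega(k/\alpha^2)$. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 3

**Proof.** *Part (a).* Let $\rho:=(k+\alpha^{-2})^{-1/2}$. On losses $z_1,\dots,z_m$, the exponential mechanism (McSherry and Talwar, 2007) draws $\theta$ with probability proportional to $\exp(-\frac\rho4\sum_iz_i(\theta))$. It is $(\rho,0)$-differentially private, and hence $\rho$-stable.

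Its empirical excess risk is at most $4(D+\ln(2/\beta'))/(\rho m)$, except with probability $\beta'/2$. By Hoeffding's inequality and a union bound over $\Theta$, it is $(\alpha',\beta')$-accurate with
$$m=\mathcal O\Big(\big(D+\ln(1/\beta')\big)\Big(\frac1{\alpha'^2}+\frac1{\alpha'\rho}\Big)\Big).$$
Theorem 1 gives the claim.

*Part (b).* Let $d:=\lfloor|\Theta|/2\rfloor$ and identify $\Theta$ with $\{\pm e_1,\dots,\pm e_d\}$, repeating one element if $|\Theta|$ is odd. We first bound $\omega$ for $b\ge2+2\ln d$.

Write $B:=b-1$. The normaliser of the density of $p_j$ is at most $\sqrt{\pi/B}$. On $[-\frac12,\frac12]$, the density is therefore at least $\sqrt{B/\pi}\,e^{-2Bp_j^2}$. Let $u:=\sqrt{(\ln d)/2}-1$. If $u\ge0$, integrating over $u\le\sqrt B|p_j|\le u+1$ gives $\mathbb P(|p_j|\ge u/\sqrt B)\ge1/d$, and hence $\omega\ge u/(2\sqrt b)$. Together with Eq. (7), this gives $\omega\ge c_1\sqrt{\ln(2d)/b}$ for an absolute constant $c_1>0$.

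Take $b:=c_1^2\ln(2d)/(16\alpha)^2$, which is at least $2+2\ln d$ for $\alpha\le\alpha_0$. Then $\omega\ge16\alpha$ and $b\alpha=\Omega(D/\alpha)$. Lemma 3(ii) gives $n=\Omega(D/\alpha^2)$ and $n=\Omega(D\sqrt k/\alpha)$. ∎

### D.2 Proof of Theorem 4(a)

**Proof.** Fix a query $\ell$. The sets $\{x:\ell_\theta(x)=1\}$ have VC dimension at most $V$, and their symmetric differences have VC dimension $\mathcal O(V)$. Draw
$$m_0=\mathcal O\big((V\ln(1/\alpha)+\ln(k/\beta))/\alpha\big)$$
fresh records. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), except with probability $\beta/(2k)$, any two classifiers with the same losses on these records have risks within $\alpha/2$.

Keep one classifier for each pattern of losses. By Sauer's lemma, at most $(em_0/V)^V$ remain. Pass the restricted query to the mechanism of Theorem 3(a), run on a separate sample with accuracy $(\alpha/2,\beta/2)$ and $D=\widetilde{\mathcal O}(V)$. For that mechanism, the fresh records are part of the analyst's randomness. The total sample size is $km_0+\widetilde{\mathcal O}(V/\alpha^2+V\sqrt k/\alpha)$. ∎

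### D.3 Proof of Theorem 4(b)

**Lemma 4 (Sequences that hide positions).** *For all $r\ge1$ and $\xi>0$, there are $U$ and a random sequence $y_1<\dots<y_r$ in $[U]$ such that any two subsequences $y_A$ and $y_B$ with $|A|=|B|$ are within $\xi$ in total variation.*

**Proof.** Consider the following finite zero-sum game. The minimiser chooses an increasing sequence. The maximiser chooses, for each pair $(A,B)$, a function $t_{A,B}$ from the $|A|$-element subsets of $[U]$ to $\{0,1\}$. The payoff is $\sum_{A,B}(t_{A,B}(y_A)-t_{A,B}(y_B))$.

A mixed strategy of the maximiser gives functions with values in $[0,1]$. Colour each subset of size at most $r$ by the values of these functions, rounded down to multiples of $\xi4^{-r}$. The number of colours depends only on $r$ and $\xi$. By Ramsey's theorem, for $U$ large enough, some $r$-element set has all its subsets of each size coloured alike. This set has payoff at most $\xi$.

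By the minimax theorem, some random sequence has payoff at most $\xi$ against every strategy. The largest payoff against it is the sum of the total variation distances. ∎

**Proof of Theorem 4(b).** For one query, every class of VC dimension $V$ needs $\Omega(V/\alpha^2)$ samples (Anthony and Bartlett, 1999, Thm. 5.2). It remains to exclude $n<kV/(40\alpha)$, where we take $\alpha\le1/32$.

*The instance.* Let $M\ge kV/(10\alpha)$ be even, so that $M\ge4n$. Apply Lemma 4 with $r=3M$ and $\xi=1/(300MVk)$. The class is $\Theta=\{0,\dots,U\}^V$, and $\theta$ labels the point $(v,y)\in[V]\times[U]$ by $\mathbf 1\{y>\theta_v\}$. It has VC dimension $V$.

There are $V$ groups of $M$ individuals, which share probability $32\alpha$ equally. One further individual has the remaining probability and is always inactive.

*The analyst.* In each round and for each group $v$, the analyst draws a fresh sequence $y$ from Lemma 4. The $i$-th member of the group, if active, receives the point $(v,y_{3i-1})$ and the label $\mathbf 1\{i>M/2\}$. The symbol is $y_{3i-1}$, viewed modulo $U$. Some classifier has risk zero. After the answer $\theta$, the member becomes inactive if $y_{3i-2}\le\theta_v<y_{3i}$.

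*An interior threshold identifies a record.* Fix a round and a group, and condition on the sample and the earlier rounds. Let $A$ be the set of positions $3i-1$ of the active sampled members. By Lemma 2, $\theta_v$ is a function of $y_A$ and of independent randomness.

If neither $j$ nor $j+1$ lies in $A$, the two positions have the same rank relative to $A$. Hence $(y_A,y_j)$ and $(y_A,y_{j+1})$ are within $\xi$ in total variation, and
$$\mathbb P(y_j\le\theta_v<y_{j+1})=\mathbb P(\theta_v<y_{j+1})-\mathbb P(\theta_v<y_j)\le\xi .$$
By a union bound, the following holds in all rounds and groups with probability at least $0.99$. If $y_1\le\theta_v<y_{3M}$, exactly one member becomes inactive, and it is a previously active member of the sample.

*Counting.* On this event, only sampled individuals become inactive. Each group therefore keeps at least $M/2-n\ge M/4$ active members of each label. A threshold outside $[y_1,y_{3M})$ misclassifies all active members of one label, which adds at least $8\alpha/V$ to the risk. An accurate answer thus has at most $V/8$ such thresholds, and it makes at least $7V/8$ sampled individuals inactive.

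With probability at least $0.98$, the sample therefore contains at least $7kV/8$ group members. The expected number of group members in the sample is at most $32\alpha n$. Hence
$$n\ge\frac{0.98\cdot7\,kV}{256\,\alpha}>\frac{kV}{40\alpha},$$
a contradiction. ∎
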